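# A Short Proof of the Linear Convergence of Successive Linear Programming under an Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Ferris and Zavriev on successive linear programming with an Armijo rule for the trust region radius. The hypotheses are theirs: a possibly nonconvex function with Lipschitz gradient attains its minimum on a closed convex set, the Luo–Tseng error bound holds, and each level set contains finitely many stationary values. Then the method either stops at a stationary point or converges to one R-linearly, and its objective values converge Q-linearly. The asymptotic rate is explicit and is uniform over the starting points in a level set. The proof takes one inequality from a rejected trial step and evaluates it at two points.

## 1 Introduction

In this paper we reprove the main theorem of Ferris and Zavriev [4, Theorem 4.5]. They added a trust region to the conditional gradient method [5], chose its radius by an Armijo search, and established linear convergence under assumptions of Luo and Tseng [12]. Their proof passes from the linear subproblem to a Euclidean trust region subproblem, and from there to a gradient projection step. This requires Lagrange multipliers, monotonicity properties of the projection arc, and a generalized inverse of the map from stepsize to step length. Eighteen numbered statements precede the theorem.

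The same subproblem has recently been studied under the name broximal gradient descent. Richtárik, Gruntkowska and Li [13] treat Euclidean balls, and Kolzenburg and Richtárik [7] treat a short step variant under quadratic growth. The closest recent work is that of Richtárik and Qian [14], who allow any norm and nonconvex objectives. Their linear rates use other radius rules, and in the nonconvex case they rest on a constrained Polyak–Łojasiewicz inequality and a normal cone estimate of Kovalev [8]. That inequality refers to the optimal value, whereas the limit in [4] may be a nonoptimal stationary point.

Li and Pong [9] show that the error bound, together with separation of stationary values, implies a Kurdyka–Łojasiewicz inequality with exponent $1/2$. This inequality is local, and its usual application needs a cluster point of the iterates. The theorem of [4] assumes no boundedness and gives one rate for a whole level set. We know of no earlier proof of it other than the original.

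We consider the problem

$$\mathcal P:\quad \min_{x\in X} f(x)$$

under the following standing hypotheses. The set $X\subseteq\mathbb R^n$ is nonempty, closed and convex. The function $f$ is continuously differentiable and attains its minimum $f_{\rm opt}$ on $X$. Its gradient is Lipschitz on $X$ with constant $L>0$ in the Euclidean norm $\|\cdot\|$. We write

$$X_{\rm stat}:=\{x\in X \mid \langle\nabla f(x),x-y\rangle\le 0\ \text{ for all } y\in X\}$$

for the stationary set. Given any norm $\|\cdot\|_*$, the method solves subproblems

$$\mathcal{LP}(x,r):\quad \min_h\ \langle\nabla f(x),h\rangle\quad\text{subject to}\quad x+h\in X,\ \ \|h\|_*\le r .$$

The main idea is to work with the step that the Armijo search rejects. Its rejection shows that

$$\langle\nabla f(x),x-y\rangle\le Ms\,(s+\|x-y\|)\qquad\text{for all } y\in X,$$

where $M$ is a constant and $s$ is a fixed multiple of the radius. Taking for $y$ the projection of $x-\nabla f(x)$ onto $X$ shows that the residual in the error bound is $O(s)$. Taking for $y$ a nearest stationary point then shows that the objective gap is $O(s^2)$. The accepted step lowers $f$ by a multiple of $s^2$, and the linear rate follows.

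The ingredients have precedents. Shrinking a feasible segment into the trust region is a standard device [2, Chapter 12], [1], and the weight we use for it also appears in [14, Theorem 3.1]. Bounding a stationarity measure by the length of a failed step is familiar from direct search [6]. A direct comparison with a nearest stationary point occurs in [3, Proposition 3.8]. The concluding passage from an objective gap estimate to geometric convergence follows [12] and [4]. Our contribution is to obtain both estimates from the single inequality above, so that none of the auxiliary subproblems of [4] is needed.

Section 2 contains the segment argument, and Section 3 states the method and derives the inequality. The theorem is proved in Section 4. These sections use no result from the papers just cited. Section 5 specializes to polyhedral constraints.

## 2 Technical Preliminaries

Fix $c_1,c_2>0$ such that $c_1\|h\|_*\le\|h\|\le c_2\|h\|_*$ for all $h$. The feasible set of $\mathcal{LP}(x,r)$ is compact and contains $0$, so a solution exists and the optimal value is nonpositive. The set $X_{\rm stat}$ contains the minimizers of $f$ and is closed by continuity of $\nabla f$. Hence every point has a nearest point in $X_{\rm stat}$.

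We use two elementary facts. Integrating $\nabla f$ along a segment gives

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le \frac L2\|y-x\|^2\qquad (x,y\in X). \tag{1}$$

Next, let $\pi_X$ be the Euclidean projection onto $X$, and for $x\in X$ put

$$p(x):=\pi_X(x-\nabla f(x)),\qquad \rho(x):=\|x-p(x)\|.$$

The projection inequality $\langle x-\nabla f(x)-p(x),\,x-p(x)\rangle\le0$ reads

$$\rho(x)^2\le\langle\nabla f(x),x-p(x)\rangle. \tag{2}$$

The following lemma compares a solution of the subproblem with an arbitrary point of $X$.

**Lemma 2.1** *Let $x\in X$ and $r>0$, let $h$ solve $\mathcal{LP}(x,r)$, and put $s=c_1r$. Then for all $y\in X$,*

$$\langle\nabla f(x),x-y\rangle\le\frac{s+\|x-y\|}{s}\,\langle\nabla f(x),-h\rangle .$$

**Proof** Let $t=s/(s+\|x-y\|)\in(0,1]$. Then $x+t(y-x)\in X$ and $\|t(y-x)\|_*\le t\|y-x\|/c_1\le r$. Thus $t(y-x)$ is feasible for $\mathcal{LP}(x,r)$, and $\langle\nabla f(x),h\rangle\le t\langle\nabla f(x),y-x\rangle$. Divide by $-t$. $\square$

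## 3 The Sequential Linearization Method

Fix parameters $\delta>0$, $r_*>0$ and $\theta\in(0,1)$. A *trial* at $x\in X$ is a pair $(r,h)$, where $r>0$ and $h$ is any solution of $\mathcal{LP}(x,r)$. The trial is *accepted* if

$$f(x)-f(x+h)\ge\frac\delta2r^2,$$

and *rejected* otherwise. In this language the algorithm of [4] is as follows.

**Algorithm SLP**

Choose $x^1\in X$, set $r_0=r_*$, and repeat for $k=1,2,\dots$

**Step 1** Compute a trial $(r,h)$ at $x^k$ with $r=r_{k-1}$. Stop if $\langle\nabla f(x^k),h\rangle=0$.

**Step 2** If this trial is accepted, try the radii $r/\theta,r/\theta^2,\dots$ until a trial is rejected. Otherwise try $\theta r,\theta^2r,\dots$ until a trial is accepted. In both cases let $(r_k,h^k)$ be the last accepted trial.

**Step 3** Set $x^{k+1}=x^k+h^k$.

Each completed iteration therefore has an accepted trial of radius $r_k$ and a rejected trial of radius $r_k/\theta$. The next lemma records what a rejection tells us. Put

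$$M:=\frac{\delta+Lc_2^2}{2c_1^2}.$$

**Lemma 3.1** *If a trial $(r,h)$ at $x$ is rejected and $s=c_1r$, then for all $y\in X$,*

$$\langle\nabla f(x),x-y\rangle\le Ms\,(s+\|x-y\|). \tag{3}$$

**Proof** By (1), the rejection, and $\|h\|\le c_2r$,

$$\langle\nabla f(x),-h\rangle\le f(x)-f(x+h)+\frac L2\|h\|^2\le\frac{\delta+Lc_2^2}{2}\,r^2=Ms^2 .$$

Insert this in Lemma 2.1. $\square$

It follows that Step 2 always ends. An accepted trial satisfies $\delta r^2/2\le f(x^k)-f_{\rm opt}$, so large radii are rejected. If Step 1 did not stop, its solution $h$ gives a point $y=x^k+h\in X$ with $\langle\nabla f(x^k),x^k-y\rangle>0$. For this fixed $y$, inequality (3) fails when $s$ is small, so small radii are accepted.

## 4 General Case: Convergence Theory

The theorem uses the two assumptions of [4].

**Assumption A1.** To each $v\ge f_{\rm opt}$ there correspond $\kappa,\eta>0$ such that ${\rm dist}(x,X_{\rm stat})\le\kappa\rho(x)$ whenever $x\in X$, $f(x)\le v$ and $\rho(x)\le\eta$.

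**Assumption A2.** For each $v\ge f_{\rm opt}$, the function $f$ takes only finitely many values on $\{x\in X_{\rm stat}\mid f(x)\le v\}$.

**Theorem 4.1** *Let the standing hypotheses, A1 and A2 hold. A finite run of SLP stops at a point of $X_{\rm stat}$, and an infinite run converges to a point $x^*\in X_{\rm stat}$. Moreover, for each $v\ge f_{\rm opt}$ there is $q\in(0,1)$ such that every infinite run with $f(x^1)\le v$ satisfies*

$$0<f(x^{k+1})-f(x^*)\le q\,\bigl(f(x^k)-f(x^*)\bigr)\quad\text{for all large } k, \tag{4}$$

$$\limsup_{k\to\infty}\ q^{-k/2}\,\|x^k-x^*\|<\infty. \tag{5}$$

Since ${\rm dist}(x^k,X_{\rm stat})\le\|x^k-x^*\|$, this gives all of [4, Theorem 4.5], with $q_1=q$ and $q_2=\sqrt q$ in the notation used there.

**Proof** If the run stops at $x^k$, Lemma 2.1 gives $\langle\nabla f(x^k),x^k-y\rangle\le0$ for all $y\in X$, so $x^k\in X_{\rm stat}$.

Now fix $v$, take $\kappa$ and $\eta$ from A1, and consider an infinite run with $f(x^1)\le v$. Put $s_k=c_1r_k/\theta$ and $\gamma=\delta\theta^2/(2c_1^2)$. The accepted trial gives

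$$f(x^k)-f(x^{k+1})\ge\gamma s_k^2>0. \tag{6}$$

Hence $f(x^k)$ decreases strictly to a finite limit $f_*<v$, and $s_k\to0$. The rejected trial gives (3) with $x=x^k$ and $s=s_k$. We apply it at two points $y$.

First take $y=p(x^k)$, and write $\rho_k=\rho(x^k)$. By (2) and (3),

$$(\rho_k-s_k)(\rho_k+s_k)\le\rho_k^2\le Ms_k(s_k+\rho_k),$$

so $\rho_k\le(M+1)s_k\to0$. Thus A1 applies for all large $k$ and yields

$$d_k:={\rm dist}(x^k,X_{\rm stat})\le Ds_k,\qquad D:=\kappa(M+1). \tag{7}$$

Second take $y=\bar x^k$, a point of $X_{\rm stat}$ nearest to $x^k$. Using (1) at $\bar x^k$ with stationarity for the lower bound, and (1) at $x^k$ with (3) for the upper bound, we get

$$-\frac L2d_k^2\le f(x^k)-f(\bar x^k)\le Ms_k(s_k+d_k)+\frac L2d_k^2 .$$

By (7), for all large $k$,

$$|f(x^k)-f(\bar x^k)|\le Cs_k^2,\qquad C:=M(1+D)+\frac L2D^2. \tag{8}$$

In particular $f(\bar x^k)\to f_*<v$. By A2 the numbers $f(\bar x^k)$ eventually lie in a finite set, so they eventually equal $f_*$. With $e_k:=f(x^k)-f_*>0$, inequalities (8) and (6) now give, for all large $k$,

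$$e_k\le Cs_k^2\le\frac C\gamma\,(e_k-e_{k+1}),\qquad\text{that is,}\qquad e_{k+1}\le qe_k,\quad q:=1-\frac\gamma C. \tag{9}$$

Here $q\in(0,1)$ because $0<\gamma<M<C$, and $q$ is the same for all runs with $f(x^1)\le v$.

Finally, (6) and (9) give $\gamma s_k^2\le e_k=O(q^k)$, so $\|x^{k+1}-x^k\|\le c_2r_k=O(q^{k/2})$. Summing the geometric tail shows that $x^k$ converges to a point $x^*$ satisfying (5). By (7) and closedness, $x^*\in X_{\rm stat}$. By continuity $f(x^*)=f_*$, so (9) is (4). Every infinite run is covered by taking $v=f(x^1)$. $\square$

The rate $q$ depends only on $L$, $\kappa$, $\delta$, $\theta$, $c_1$ and $c_2$. The index from which (4) holds, and the value of the upper limit in (5), may depend on the run.

## 5 Special Case: Polyhedral Constraints

Let $X$ be polyhedral and let $\|\cdot\|_*$ be the maximum norm, so that every subproblem is a linear program. We may take $c_1=1$ and $c_2=\sqrt n$. Under A1 and A2, the rate in Theorem 4.1 is then

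$$q=1-\frac{\delta\theta^2}{2M(1+D)+LD^2},\qquad M=\frac{\delta+nL}{2},\quad D=\kappa(M+1).$$

For quadratic objectives both assumptions are known to hold. We quote the following error bound of Luo and Tseng [10]: if $X$ is polyhedral, $\nabla f$ is affine and $X_{\rm stat}\ne\emptyset$, then there are $\kappa,\eta>0$ such that ${\rm dist}(x,X_{\rm stat})\le\kappa\rho(x)$ for all $x\in X$ with $\rho(x)\le\eta$. Further polyhedrally constrained problems with an error bound are treated in [11, 12].

**Corollary 5.1** *Let $f$ be a quadratic function, not necessarily convex, that attains its minimum on a polyhedron $X$. Then the conclusions of Theorem 4.1 hold, with one $q$ for all starting points.*

**Proof** The quoted bound gives A1 with $\kappa$ independent of $v$. For A2 we recall the standard argument. Suppose that $x,y\in X_{\rm stat}$ lie in the relative interior of the same face of $X$. Both directions $\pm(y-x)$ are feasible at both points, so $\nabla f(x)$ and $\nabla f(y)$ are orthogonal to $y-x$. Since $f$ is quadratic,

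$$f(y)-f(x)=\tfrac12\langle\nabla f(x)+\nabla f(y),\,y-x\rangle=0 .$$

The relative interiors of the finitely many faces cover $X$, so $f(X_{\rm stat})$ is finite. $\square$
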